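\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\I{\mathcal I}
\def\H{\mathcal H}
\def\1{\mathbf 1}
\def\eps{\epsilon}

\title{Conformal Inference for Missing Data with Exponentially Many Working Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction sets for an outcome that is missing at random, given $J$ working models for the propensity score and $K$ for the outcome. \citet{tang2025} obtain asymptotic coverage when $J$ and $K$ are fixed and one model is correct. We construct a prediction set whose marginal coverage differs from the nominal level by at most a constant times $\min_{j,k}\{a_jb_k+\log(2jk)/n\}$, where $a_j$ and $b_k$ are the errors of the $j$th propensity model and the $k$th outcome model. The bound holds at every sample size, needs no correct model and no Donsker condition, and has no term of order $n^{-1/2}$. In particular, one correct model suffices whenever $\log(JK)=o(n)$. For $\max(J,K)>n^3$ we prove a matching lower bound over all informative prediction sets. The coverage given the calibration data also attains its minimax rate, for all $J$ and $K$. The method combines a sequential multiple robust estimator with a local correction of the conformity threshold.
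\end{abstract}

\section{Introduction}

A prediction set $\hat C(X_{n+1})$ should contain a new response $Y_{n+1}$ with a prescribed probability $\tau=1-\alpha$. With complete data this can be guaranteed without a model. The situation changes when some responses are missing. Let $R=1$ indicate that $Y$ is observed, and suppose that the data are missing at random (MAR), so that $\P(R=1\mid X,Y)=\pi_0(X)$. The complete cases then form a biased sample. The bias can be removed with a model for the propensity score $\pi_0$ or with a model for the law of $Y$ given $X$, and doubly robust methods need only one of the two to be right \citep{robins1994}.

An analyst seldom knows which specification to trust, and multiple robust methods accept a list of each kind. Longer lists are more likely to contain a good model, but they must cost something. This paper determines that cost for the coverage of prediction sets.

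\subsection{Conformal Inference}

Split conformal prediction thresholds a conformity score at an order statistic of held-out scores. With complete data and no ties, its marginal coverage is within $1/(n+1)$ of $\tau$ \citep{vovk2005,lei2018}. Its coverage given the calibration data fluctuates on the larger scale $n^{-1/2}$ \citep{vovk2012}. We keep these two criteria separate throughout.

Under MAR, weighting restores marginal validity if $\pi_0$ is known \citep{tibshirani2019}. If nothing is known about either nuisance function, no informative set is valid in finite samples \citep[Theorem 1]{yang2024}. Lists of working models lie between these extremes.

\subsection{Multiple Robust Estimation}

The estimators of \citet{hanwang2013}, \citet{han2014} and \citet{han2019} give the complete cases empirical likelihood weights that satisfy balancing constraints from every working model. They are consistent if any one model is correct. \citet{tang2025} apply such weights to conformity scores. Their main coverage result, Theorem 3.3, states that
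\begin{equation}\label{old}
\liminf_{n\to\infty}\P\{Y_{n+1}\in\hat C_{\rm MR}(X_{n+1})\}\ge\tau
\end{equation}
for fixed $J$ and $K$, provided that one model is correct and that Donsker and other regularity conditions hold. It gives no rate and does not cover the case where all models are slightly wrong. Exact balancing also becomes infeasible, in general, once there are more models than complete cases.

\subsection{Related Works}

For one pair of fitted nuisance functions, \citet{leicandes2021} prove asymptotic double robustness of weighted conformal quantile regression. \citet{yang2024} bound the coverage error by the product of the two nuisance errors plus a term of order $n^{-1/2}$. See also \citet{qiu2023}, \citet{paul2025} for general coarsening, and \citet{pournaderi2026} for limit theory with estimated weights.

\citet{gibbs2025} obtain finite-sample coverage for all covariate shifts in a linear space of dimension $d$, with over-coverage of order $d/n$ that randomization removes. Applied to the complete cases, this handles $J$ propensity candidates with $d=J$. If $J$ is small and one candidate is exactly right, their marginal guarantee is sharper than ours. It gives no protection through outcome models, and the fit generically interpolates the calibration scores when $J\ge n$.

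For point estimation, \citet{cui2024} select among nuisance models with an oracle inequality for a pseudo-risk. Solving extra orthogonality equations to reduce the doubly robust remainder is an idea of \citet{benkeser2017} and \citet{vdl2024}. The closest rates are those of \citet{guyin2026}, \citet{gu2026} and \citet{hu2026}, centered on the partially linear model. There the estimation error is governed by $n^{-1/2}$, a product of approximation errors, and squared stochastic errors. We do not claim that shape as new. Our question is whether the coverage of a prediction set can obey such a bound without the $n^{-1/2}$ term, and whether the remaining terms are necessary for arbitrary prediction sets.

Several tools are borrowed. We use defensive forecasting \citep{vovk2005def} with the multiplicative update of \citet{cesa2007}. Our tests are of the multiaccuracy type \citep{hebert2018}. Such tests were used against unknown propensities by \citet{kim2022} and in a second-order defensive form by \citet{noarov2026}. Sequentially fitted one-step estimators appear in \citet{luedtke2016}. Our lower bound adapts the mixture method of \citet{robins2009} and \citet{balakrishnan2023}.

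\subsection{Summary}

Let $a_j$ and $b_k$ be the $L^2$ errors of the working models, defined in \eqref{ab}. The constants in this summary depend only on $\tau$ and on a known lower bound for $\pi_0$.
\begin{itemize}
\item We replace \eqref{old} by the two-sided finite-sample oracle inequality
\[
\big|\P\{Y_{n+1}\in\hat C(X_{n+1})\}-\tau\big|\ \lesssim\ \min_{j,k}\Big\{a_jb_k+\frac{\log(2jk)}{n}\Big\}.
\]
If one model is correct, raising the level by $O\{\log(2JK)/n\}$ gives coverage at least $\tau$. If the correct model has $p$ unknown parameters, the error is $O\{(p\log n+\log(JK))/n\}$.
\item The coverage given the data obeys the same bound with $n^{-1/2}$ added. We also bound the conditional coverage error and the interval length. A non-randomized version is semiparametrically efficient when both lists contain the truth and $\log(JK)=o(\sqrt n)$.
\item We prove matching lower bounds. The one for marginal coverage applies to arbitrary informative prediction sets and needs $\max(J,K)>n^3$. The one for coverage given the data holds for all $J$ and $K$.
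\end{itemize}
Section~\ref{method} describes the procedure and Section~\ref{theory} states the results. All proofs are in the Supplementary Material at the end. The paper is theoretical, and we have not optimized constants.

\section{Methodology}\label{method}

We condition on a training split, which may be used to fit a real-valued score $s(x,y)$ and the working models. The usual example is $s(x,y)=|y-\hat\mu(x)|$. The calibration sample is $(X_i,R_i,R_iY_i)_{i=1}^n$, with $n\ge4$. Write $S=s(X,Y)$, $F(q)=\P(S\le q)$, and $F(I)=\P(S\in I)$ for an interval $I$. These refer to the whole population, observed or not. Put $C_q(x)=\{y:s(x,y)\le q\}$ for $q\in[-\infty,\infty]$.

The working models form two nonempty lists, finite or countably infinite,
\[
\Pi=(\pi^1,\pi^2,\ldots),\qquad \mathcal F=(f^1,f^2,\ldots).
\]
Each $\pi^j$ takes values in $[\eps,1]$, where $\eps>0$ is a lower bound for $\pi_0$. Each $f^k$ is a conditional law of $Y$ given $X$. Let $m_0(x;I)=\P(S\in I\mid X=x)$, and let $m^k(x;I)$ be the same probability under $f^k$.

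\subsection{Multiple Robust Estimation}\label{est}

We first estimate $F(I)$ for a fixed interval $I$ from $N$ observations, indexed here by $1,\ldots,N$. Drop $I$ from the notation and set
\[
Z_i=\1\{S_i\in I\},\qquad v^j=\eps/\pi^j,\qquad v_0=\eps/\pi_0 .
\]
After seeing $X_i$ and the earlier observations, we issue a forecast $(v_i,m_i)\in[\eps,1]\times[0,1]$ of $(v_0(X_i),m_0(X_i))$. The estimator is the augmented inverse probability weighted mean
\begin{equation}\label{aipw}
\hat\theta(I)=\frac1N\sum_{i=1}^N\psi_i,\qquad \psi_i=m_i+\frac{R_iv_i}{\eps}(Z_i-m_i).
\end{equation}

\paragraph{Tests.} The forecasts have two observable residuals,
\[
\xi_i=\eps-R_iv_i,\qquad \zeta_i=R_i(Z_i-m_i).
\]
Add to the outcome list an auxiliary model with $m\equiv0$. A \emph{test} $h$ is a model together with a sign $\sigma_h\in\{-1,1\}$. Let $\H_\pi$ and $\H_f$ be the tests built from propensity and outcome models, and write $v^h$ or $m^h$ for the model in $h$. The payoff of $h$ is
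\[
g_i^h=\begin{cases}
d_i^h\,(\xi_i+\sigma_h\zeta_i),\quad d_i^h=v^h(X_i)-v_i,& h\in\H_\pi,\\[2pt]
d_i^h\,(\zeta_i+\sigma_h\xi_i),\quad d_i^h=m^h(X_i)-m_i,& h\in\H_f.
\end{cases}
\]
Note that $|g_i^h|\le2$. The initial weight $W_0^h$ is $1/\{6j(j+1)\}$ if $h$ uses the $j$th model of either list, and $1/6$ if it uses the auxiliary model. These weights sum to at most one. They are updated by
\[
W_i^h=W_{i-1}^h\,(1+g_i^h/10).
\]
The unsigned part of each payoff makes a forecast about as accurate as the best model in its list. The signed part controls the correlation between the two forecast errors, which is the bias of \eqref{aipw}.

\paragraph{Forecasts.} At step $i$ define the affine functions
\begin{align*}
G_1(v,m)&=\sum_{h\in\H_\pi}W_{i-1}^h\{v^h(X_i)-v\}+\sum_{h\in\H_f}\sigma_hW_{i-1}^h\{m^h(X_i)-m\},\\
G_2(v,m)&=\sum_{h\in\H_\pi}\sigma_hW_{i-1}^h\{v^h(X_i)-v\}+\sum_{h\in\H_f}W_{i-1}^h\{m^h(X_i)-m\}.
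\end{align*}
We choose $(v_i,m_i)\in[\eps,1]\times[0,1]$ so that, for all $(v,m)$ in this rectangle,
\begin{equation}\label{vi}
G_1(v_i,m_i)(v-v_i)+G_2(v_i,m_i)(m-m_i)\le0 .
\end{equation}

\begin{proposition}\label{exist}
Condition \eqref{vi} has a unique solution, which is a measurable function of $X_i$ and the earlier observations. For lists of lengths $J$ and $K$ it can be computed in $O(J+K)$ operations from the values of the models at $X_i$.
\end{proposition}

\subsection{Double Calibration}

Solving $\hat\theta((-\infty,q])=\tau$ would evaluate the estimator at a point that depends on its own noise, where a bias bound for fixed intervals does not apply. We therefore calibrate twice, on separate data.

Fix an integer $N$ with $1\le N\le n/4$; the default is $N=\lfloor n/4\rfloor$. Split the calibration sample into folds $\I_1,\I_2,\I_4$ of size $N$ and a fold $\I_3$ of size $n-3N$. Put $\delta=\lceil\sqrt N\rceil/N$.

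\paragraph{First calibration: a pilot threshold.} Let $N_1$ be the number of complete cases in $\I_1$ and put $L=\max\{1,\lfloor N_1/(N\delta)\rfloor\}$. Set $t_0=-\infty$ and $t_L=\infty$. For $0<l<L$, let $t_l$ be the $(lN\delta)$th smallest observed score in $\I_1$. On $\I_2$ compute $\hat\theta_l=\hat\theta((-\infty,t_l])$ for each $l$. Let $l_1$ be the first minimizer of $|\hat\theta_l-\tau|$, and put $q_1=t_{l_1}$.

\paragraph{Second calibration: a local correction.} On $\I_3$ compute $\tilde\theta=\hat\theta((-\infty,q_1])$. Write $\tau-\tilde\theta=\varsigma D$, with $D\ge0$ and $\varsigma\in\{-1,1\}$, taking $\varsigma=1$ if $D=0$. Let $l_2$ be the point of $\{0,\ldots,L\}$ nearest to
\begin{equation}\label{step}
l_1+\varsigma\,(\lfloor 8D/\delta\rfloor+1),
\end{equation}
and put $q_2=t_{l_2}$. On $\I_4$ compute
\[
\hat\gamma=\hat\theta\big((q_1\wedge q_2,\ q_1\vee q_2]\big),\qquad \rho=\frac{D}{\max(\hat\gamma,D)},
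\]
with $\rho=0$ if $D=0$.

\paragraph{Final threshold and prediction set.} Let $\hat q=q_2$ with probability $\rho$ and $\hat q=q_1$ otherwise. The non-randomized version is $\bar q=q_1+\rho(q_2-q_1)$ if $q_1$ and $q_2$ are finite, and $\bar q=q_1$ otherwise. Interpolating thresholds in this way is classical for complete data \citep{beran1993}. The prediction sets are $\hat C=C_{\hat q}$ and $\bar C=C_{\bar q}$. For the absolute residual score they are intervals of constant width centered at $\hat\mu(x)$.

\begin{algorithm}[ht]
\caption{Sequential multiple robust calibration}
\textbf{Input:} calibration sample, score $s$, lists $\Pi$ and $\mathcal F$, level $\tau$, bound $\eps$.
\begin{enumerate}\itemsep0pt
\item Build the grid $t_0,\ldots,t_L$ from the complete cases in $\I_1$.
\item Select $q_1$ by applying \eqref{aipw} to each grid point on $\I_2$.
\item Estimate the coverage of $q_1$ on $\I_3$ and choose $q_2$ by \eqref{step}.
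\item Estimate the mass between $q_1$ and $q_2$ on $\I_4$ and compute $\rho$.
\end{enumerate}
\textbf{Output:} $\hat C(x)=\{y:s(x,y)\le\hat q\}$, or $\bar C(x)=\{y:s(x,y)\le\bar q\}$.
\end{algorithm}

\begin{remark}[Computation]
Since $L\le\sqrt N$, the procedure needs $O\{(J+K)n^{3/2}\}$ operations and model evaluations.
\end{remark}

\section{Theoretical Results}\label{theory}

\subsection{Marginal and Conditional Coverage}

We begin with the estimator, then treat the threshold, and then the coverage. The conditions are as follows.
\begin{enumerate}
\item[(C1).] (\emph{Sampling and positivity}) The triples $(X_i,R_i,Y_i)_{i=1}^{n+1}$ are i.i.d., $R\perp Y\mid X$, and $\pi_0\ge\eps$.
\item[(C2).] (\emph{No ties}) $F$ is continuous.
\item[(C3).] (\emph{Local smoothness}) $F(q^*)=\tau$, and on $[q^*-r,q^*+r]$ the function $F$ has a $\Lambda$-Lipschitz density $f\ge f_->0$, for some $r>0$.
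\end{enumerate}
Condition (C2) can always be arranged by adding independent continuous noise to the score and treating the noise as a covariate. Condition (C3) is not needed for the coverage of $\hat C$. No working model is assumed to be correct. We measure their errors by
\begin{equation}\label{ab}
\begin{aligned}
a_j^2&=\E\big[\pi_0(X)\{1/\pi^j(X)-1/\pi_0(X)\}^2\big],\\
b_k^2&=\sup_I\E\big[\pi_0(X)\{m^k(X;I)-m_0(X;I)\}^2\big],
\end{aligned}
\end{equation}
where $I$ ranges over intervals. Always $\eps a_j\le1$ and $b_k\le1$. Define
\[
\Gamma_N=\min_{j,k}\Big\{a_jb_k+\frac{20\log(12jk)}{\eps N}\Big\},\qquad
\Delta_N^2=\Gamma_N^2+\frac1{\eps^3N},
\]
and put $\kappa=\min(\tau,1-\tau)$. The letter $c$ denotes an absolute constant that may change between occurrences.

\begin{theorem}[Oracle inequality for the estimator]\label{thmest}
Assume (C1), fix an interval $I$, and put $\theta=F(I)$. The estimator \eqref{aipw} satisfies $\hat\theta-\theta=M+B$, where $\E M=0$ and
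\[
|\E B|\le\Gamma_N,\qquad \E|B|\le3\Gamma_N,\qquad \E M^2\le\frac{7N\theta+72}{(\eps N)^2}.
\]
Moreover, $\P(|\hat\theta-\theta|>\Gamma_N+y)\le8\exp(-N\eps^2y^2/44^2)$ for all $y>0$.
\end{theorem}

The product $a_jb_k$ is the Cauchy--Schwarz bound on the bias of the doubly robust estimator that uses the pair $(j,k)$. Theorem~\ref{thmest} matches the best pair with leading constant one. The factor $\theta$ in the variance bound is what makes the local correction work.

\begin{theorem}[Accuracy and limit distribution of the threshold]\label{thmq}
\leavevmode
\begin{enumerate}
\item[(i)] Under (C1) and (C2), $\E\{F(q)-\tau\}^2\le c\,\Delta_N^2/\eps^2$ for $q=\hat q$ and for $q=\bar q$.
\item[(ii)] Keep the law, the score and $\eps$ fixed, assume (C1)--(C3), and let the lists depend on $n$. Suppose that $N/n\to0$ and $N/n^{2/3}\to\infty$, and that for some indices $j=j_n$ and $k=k_n$,
\[
a_j+b_k\to0,\qquad \sqrt n\,a_jb_k\to0,\qquad \log(2jk)=o(N/\sqrt n).
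\]
Then $\sqrt n(\bar q-q^*)$ converges in law to $\mathcal N(0,V_*/f(q^*)^2)$, where
\[
V_*=\tau(1-\tau)+\E\big[\{1/\pi_0(X)-1\}\,m_*(X)\{1-m_*(X)\}\big]
\]
and $m_*(x)=\P(S\le q^*\mid X=x)$.
\end{enumerate}
\end{theorem}

The variance in (ii) is the semiparametric efficiency bound for a quantile under MAR \citep{firpo2007}. If both lists contain the truth and $\log(JK)=o(\sqrt n)$, a suitable $N$ can be chosen from $n$, $J$ and $K$ alone.

The next theorem is our main result.

\begin{theorem}[Finite-sample marginal coverage]\label{main}
Under (C1) and (C2),
\begin{equation}\label{mainineq}
\big|\P\{Y_{n+1}\in\hat C(X_{n+1})\}-\tau\big|\le8\,\Gamma_N+\frac c\kappa\,\Delta_N^2 .
\end{equation}
In particular, for $N=\lfloor n/4\rfloor$,
\begin{equation}\label{simple}
\big|\P\{Y_{n+1}\in\hat C(X_{n+1})\}-\tau\big|
\le\frac c\kappa\left[\min_{j,k}\Big\{a_jb_k+\frac{\log(2jk)}{\eps n}\Big\}+\frac1{\eps^3n}\right].
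\end{equation}
If (C3) also holds, then $\bar C$ satisfies \eqref{mainineq} with $c\,c_F\Delta_N^2/\eps^2$ added on the right, where $c_F=\Lambda/f_-^2+1/(f_-r)$.
\end{theorem}

If the $j$th propensity model is correct, we may take $k=1$ in \eqref{simple}. The error is then $O\{\log(2j)/n\}$, whatever the outcome list contains. The symmetric statement holds for outcome models.

\begin{corollary}[Guaranteed coverage]\label{valid}
Assume (C1) and (C2), let the lists have lengths $J$ and $K$, and take $N=\lfloor n/4\rfloor$. There is an absolute constant $c_1$ with the following property. Suppose that
\[
\beta_n=\frac{c_1}\kappa\Big\{\frac{\log(2JK)}{\eps n}+\frac1{\eps^3n}\Big\}\le\frac\kappa2 ,
\]
and run the procedure at level $\tau+\beta_n$. If any one working model is correct, the marginal coverage of $\hat C$ lies in $[\tau,\tau+2\beta_n]$.
\end{corollary}

\begin{remark}[Fitted and parametric models]\label{param}
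Suppose, as in \citet{tang2025}, that the lists consist of finitely many models fitted on the training split. If one $a_j$ or one $b_k$ tends to zero in probability, \eqref{simple} and bounded convergence give the conclusion of \eqref{old} for our set, with convergence to $\tau$. If $\eps$ is unknown, take $\eps=1/\log n$ and truncate the fitted propensities at $\eps$. The conclusion persists when $\inf\pi_0>0$ and the correct fit converges in $L^2$ at a polynomial rate.

A faster rate is obtained by not fitting the parameters. Take $J$ and $K$ parametric families with bounded parameter sets. Replace each family by a minimal $1/n$-net of parameters, truncate the propensities at $\eps$, and list the nets of each kind in rotation. Suppose one family is correct, has $p$ parameters, and is Lipschitz in them with respect to $L^2(P_X)$, uniformly in $I$ for an outcome family. Then some listed model has error $O(1/n)$ and an index whose logarithm is $O\{p\log n+\log(JK)\}$. By \eqref{simple}, the coverage error is $O\{(p\log n+\log(JK))/n\}$. The dimensions of the wrong families do not enter this bound, although the computing time is exponential in them.
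\end{remark}

For conditional coverage we compare $\hat C$ with the set that knows $F$.

\begin{definition}[Oracle prediction set]
For $q^*$ with $F(q^*)=\tau$, put $C^*=C_{q^*}$. Its conditional coverage error is $\mathcal O=\E|\P(S\le q^*\mid X)-\tau|$.
\end{definition}

\begin{theorem}[Conditional coverage]\label{cond}
Assume (C1) and (C2). Then
\[
\P\{Y_{n+1}\in\hat C(X_{n+1})\,\triangle\,C^*(X_{n+1})\}\le c\,\Delta_N/\eps,
\]
and
\[
\Big|\ \E\big|\P\{Y_{n+1}\in\hat C(X_{n+1})\mid X_{n+1},\hat q\}-\tau\big|-\mathcal O\ \Big|\le c\,\Delta_N/\eps .
\]
Let $\Phi_0(\cdot\mid x)$ be the conditional distribution function of $Y$. If $s(x,y)=|\Phi(y\mid x)-1/2|$ for continuous distribution functions $\Phi(\cdot\mid x)$, then $\mathcal O\le4\,\E\sup_y|\Phi(y\mid X)-\Phi_0(y\mid X)|$.
\end{theorem}

The last score is that of \citet{chernozhukov2021}. The theorem shows that, once $\Delta_N\to0$, asymptotic conditional coverage holds exactly when $\mathcal O\to0$. Intervals of constant width generally have $\mathcal O>0$ under heteroskedasticity. A condition of this kind is therefore also needed in Theorem 3.5 of \citet{tang2025}.

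\subsection{Interval Length under Misspecification}

Let $s(x,y)=|y-\hat\mu(x)|$ for any predictor $\hat\mu$, correct or not. Under (C3), the shortest constant width that gives coverage $\tau$ around $\hat\mu$ is $2q^*$.

\begin{corollary}[Interval length]\label{length}
Under (C1)--(C3), the length $\mathrm{Len}$ of $\hat C$ or of $\bar C$ satisfies
\[
\P(|\mathrm{Len}-2q^*|>2y)\le\frac{c\,\Delta_N^2}{(\eps f_-y)^2},\qquad 0<y\le r .
\]
\end{corollary}

\subsection{Minimax Lower Bounds}

Given the lists, let $\mathcal P(\beta)$ be the class of laws that satisfy (C1), (C2) and $\min_{j,k}a_jb_k\le\beta$. Thus $\mathcal P(0)$ is the multiple robust model. Put
\[
\mathcal R_n=\min\Big\{1,\ \beta+\frac{\log(JK)}{\eps n}\Big\}.
\]
A lower bound for marginal coverage must exclude uninformative rules, since reporting the whole line with probability $\tau$ and the empty set otherwise has no error. We ask only for rough agreement with the oracle set under a single law.

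\begin{theorem}[Lower bounds]\label{lower}
Let $X\in[0,1]$, $s(x,y)=|y|$ and $0<\eps\le1/4$. There are constants $c_\tau>0$ and $n_\tau$, depending only on $\tau$, with the following property. For all $n,J,K$ there are lists of lengths $J$ and $K$, and a law $P_0$ under which the first model of each list is correct, such that for every $\beta\ge0$:
\begin{enumerate}
\item[(i)] Suppose $n\ge n_\tau$ and $\max(J,K)>n^3$. Every prediction set $\tilde C$, possibly randomized and of any form, with
\begin{equation}\label{inform}
P_0\{Y_{n+1}\in\tilde C(X_{n+1})\,\triangle\,C^*(X_{n+1})\}\le\tau(1-\tau)/2
\end{equation}
satisfies
\[
\sup_{P\in\mathcal P(\beta)}\big|P\{Y_{n+1}\in\tilde C(X_{n+1})\}-\tau\big|\ge c_\tau\mathcal R_n .
\]
\item[(ii)] Every threshold $\tilde q$ computed from the calibration sample, possibly with randomization, satisfies
\[
\sup_{P\in\mathcal P(\beta)}\E_P|F_P(\tilde q)-\tau|\ge c_\tau\min\{1,\ \mathcal R_n+(\eps n)^{-1/2}\}.
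\]
\end{enumerate}
Both bounds remain true if the laws are also required to satisfy (C3).
\end{theorem}

Fix $\eps$ and $\tau$. By Theorem~\ref{cond}, our set satisfies \eqref{inform} for all large $n$, whatever $J$ and $K$ are. Hence the minimax marginal coverage error has order $\mathcal R_n$ when $\max(J,K)>n^3$. The minimax error of the coverage given the data has order $\mathcal R_n+n^{-1/2}$ for all $J$ and $K$. Our procedure attains both without knowing $\beta$.

In particular, uniformly valid and informative prediction under multiple robustness is possible for all lists exactly when $\log(JK)=o(n)$. Part (i) also shows that the over-coverage in Corollary~\ref{valid} has the right order for long lists. For $\max(J,K)\le n^3$, the remainder in \eqref{simple} is $O(\log n/n)$, and we do not claim that it is optimal.

\appendix
\section{Supplementary Material: Proofs}

\subsection{Proof of Proposition~\ref{exist}}

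All sums converge, because $0<W_i^h\le(6/5)^iW_0^h$. Write
\[
G_1=z_1-A_\pi v-A_f'm,\qquad G_2=z_2-A_\pi'v-A_fm,
\]
where $A_\pi=\sum_{\H_\pi}W_{i-1}^h$ and $A_\pi'=\sum_{\H_\pi}\sigma_hW_{i-1}^h$, and similarly for $\H_f$. Both signs carry positive weight, so $|A_\pi'|<A_\pi$ and $|A_f'|<A_f$.

Condition \eqref{vi} says that $v_i$ is the projection of $(z_1-A_f'm_i)/A_\pi$ onto $[\eps,1]$ and that $m_i$ is the projection of $(z_2-A_\pi'v_i)/A_f$ onto $[0,1]$. The composition of these two maps is a contraction of $[\eps,1]$, with constant $|A_\pi'A_f'|/(A_\pi A_f)<1$. Its unique fixed point is a limit of measurable iterates. Each coordinate is either an endpoint or solves its linear equation, so it suffices to check nine cases. \qed

\subsection{Proof of Theorem~\ref{thmest}}

Let $\E_i$ denote expectation given $X_i$ and the first $i-1$ observations. Put
\[
\pi_i=\pi_0(X_i),\qquad e_i=v_0(X_i)-v_i,\qquad e_i'=m_0(X_i)-m_i .
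\]
By MAR,
\begin{equation}\label{means}
\E_i\xi_i=\pi_ie_i,\qquad \E_i\zeta_i=\pi_ie_i',\qquad \E_i\psi_i-m_0(X_i)=-\pi_ie_ie_i'/\eps .
\end{equation}
If $R_i=1$, then $|\xi_i|\le1-\eps$ and $|\zeta_i|\le1$. If $R_i=0$, then $\xi_i=\eps$ and $\zeta_i=0$. Since $\eps^2\le\eps\pi_i$,
\begin{equation}\label{second}
\E_i\xi_i^2\le\pi_i\{(1-\eps)^2+\eps\}\le\pi_i,\qquad
\E_i(\xi_i\pm\zeta_i)^2\le\pi_i\{(2-\eps)^2+\eps\}\le4\pi_i .
\end{equation}
By \eqref{means}, $\hat\theta-\theta=M+B$ with
\[
M=\frac1N\sum_i\big[\{m_0(X_i)-\theta\}+\{\psi_i-\E_i\psi_i\}\big],\qquad
B=-\frac1{\eps N}\sum_i\pi_ie_ie_i' .
\]
Here $NM$ is a sum of $2N$ martingale differences, so $\E M=0$.

\begin{lemma}\label{wealth}
Put $\ell_h=-\log W_0^h$ and $U^h=\sum_i\{\E_ig_i^h-\pi_i(d_i^h)^2/2\}$. Then $\E\exp\{(U^h-10\ell_h)/20\}\le1$. In particular, $\E U^h\le10\ell_h$.
\end{lemma}

\begin{proof}
By \eqref{means}, and by \eqref{vi} at the point $(v_0(X_i),m_0(X_i))$,
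\[
\E_i\sum_hW_{i-1}^hg_i^h=\pi_i\{G_1(v_i,m_i)e_i+G_2(v_i,m_i)e_i'\}\le0 .
\]
So $\sum_hW_i^h$ is a supermartingale, and $\E(W_N^h/W_0^h)\le e^{\ell_h}$.

For $|x|\le1/5$ we have $1/(1+x)\le1-x+5x^2/4$. With \eqref{second} this gives
\[
\E_i\frac1{1+g_i^h/10}\le1-\frac{\E_ig_i^h}{10}+\frac{\pi_i(d_i^h)^2}{20}
\le\exp\Big[-\frac{\E_ig_i^h-\pi_i(d_i^h)^2/2}{10}\Big].
\]
Iterating, $\E(e^{U^h/10}W_0^h/W_N^h)\le1$. The Cauchy--Schwarz inequality now yields $\E e^{U^h/20}\le e^{\ell_h/2}$. The last claim follows from Jensen's inequality.
\end{proof}

\begin{lemma}\label{hilbert}
Let $e,e',p,p'$ belong to a real space with a positive semidefinite inner product, and let $z,z'\ge0$. Suppose that, for both $\sigma=1$ and $\sigma=-1$,
\[
\langle e-p,e+\sigma e'\rangle-\tfrac12\|e-p\|^2\le z,\qquad
\langle e'-p',e'+\sigma e\rangle-\tfrac12\|e'-p'\|^2\le z'.
\]
Then
\[
\|e\|^2\le\|p\|^2+2z,\qquad \|e'\|^2\le\|p'\|^2+2z',\qquad
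|\langle e,e'\rangle|\le\|p\|\,\|p'\|+z+z'.
\]
\end{lemma}

\begin{proof}
The first hypothesis is equivalent to
\[
\tfrac12(\|e\|^2-\|p\|^2)+|\langle e-p,e'\rangle|\le z,
\]
and the second is its mirror image. This proves the two norm bounds.

By symmetry, assume $\|p\|\le\|p'\|$. If $\|e\|\le\|p\|$, then $|\langle e,e'\rangle|\le\|p\|\|e'\|$. Otherwise $|\langle e-p,e'\rangle|\le z$. In both cases $|\langle e,e'\rangle|\le z+\|p\|\|e'\|$. Finally,
\[
\|p\|^2\|e'\|^2\le\|p\|^2\|p'\|^2+2z'\|p\|^2\le(\|p\|\|p'\|+z')^2. \qedhere
\]
\end{proof}

\paragraph{Bias.} Fix $j$ and $k$, and put $p_i=v_0(X_i)-v^j(X_i)$ and $p_i'=m_0(X_i)-m^k(X_i)$. Write $\langle x,y\rangle_N=\sum_i\pi_ix_iy_i$. For the four tests built from $\pi^j$ and $f^k$, we have $d^h=e-p$ or $d^h=e'-p'$. By \eqref{means}, their statistics $U^h$ are exactly the four left-hand sides in Lemma~\ref{hilbert} for this inner product. Also
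\[
\E\|p\|_N^2=N\eps^2a_j^2,\qquad \E\|p'\|_N^2\le Nb_k^2,\qquad
\ell_j+\ell_k\le2\log(12jk),
\]
where $\ell_j=\log\{6j(j+1)\}$ and $\ell_k=\log\{6k(k+1)\}$.

Apply Lemma~\ref{hilbert} with the inner product $\E\langle\cdot,\cdot\rangle_N$, taking $z=10\ell_j$ and $z'=10\ell_k$ by Lemma~\ref{wealth}. Minimizing over $(j,k)$ gives $|\E B|\le\Gamma_N$. For every $(j,k)$ we also get
\begin{equation}\label{l2}
\E\sum_i\pi_i(e_i^2+e_i'^2)\le N(\eps^2a_j^2+b_k^2)+40\log(12jk).
\end{equation}

Now let $(j,k)$ attain $\Gamma_N$. Let $V$ be the maximum of $0$ and the four numbers $(U^h-10\ell_h)/20$. By Lemma~\ref{wealth}, $\E e^V\le5$ and $\P(V>x)\le4e^{-x}$ for $x>0$. Applying Lemma~\ref{hilbert} on each sample path, with $z=10\ell_j+20V$ and $z'=10\ell_k+20V$, gives
\begin{equation}\label{path}
\eps N|B|\le\|p\|_N\|p'\|_N+20\log(12jk)+40V .
\end{equation}
Since $\E V\le\log5\le\log(12jk)$, the Cauchy--Schwarz inequality gives $\E|B|\le3\Gamma_N$.

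\paragraph{Variance.} For the auxiliary model, $d_i^h=-m_i$. Averaging $\E U^h\le10\log6$ over its two signs gives
\[
\E\sum_i\pi_i\{m_i^2/2-m_im_0(X_i)\}\le10\log6,
\]
so $\E\sum_i\pi_im_i^2\le2N\theta+36$. Since $\eps\psi_i=R_iv_iZ_i+m_i\xi_i$, it follows from \eqref{second} that
\[
\eps^2\sum_i\E\psi_i^2\le2N\theta+2(2N\theta+36).
\]
Moreover $\operatorname{Var}m_0(X)\le\theta$. Orthogonality of martingale differences gives the bound on $\E M^2$.

\paragraph{Tail.} The two kinds of differences in $NM$ lie, conditionally, in intervals of lengths $1$ and $1/\eps$. By the Azuma--Hoeffding inequality, $|M|\le\sqrt{x/N}/\eps$ except with probability $2e^{-x}$.

Both $\|p\|_N^2$ and $\|p'\|_N^2$ are sums of independent variables in $[0,1]$. By Bernstein's inequality,
\[
\|p\|_N\le\eps a_j\sqrt N+\sqrt x,\qquad \|p'\|_N\le b_k\sqrt N+\sqrt x,
\]
except with probability $2e^{-x}$. Combine these with \eqref{path}, using $\eps a_j\le1$ and $b_k\le1$. With probability at least $1-8e^{-x}$,
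\[
|\hat\theta-\theta|\le\Gamma_N+\big(3\sqrt{x/N}+41x/N\big)/\eps .
\]
For $x\le N$ the right side is at most $\Gamma_N+44\sqrt{x/N}/\eps$. For $x>N$ that bound is trivial, because $\psi_i\in[1-1/\eps,1/\eps]$ and so $|\hat\theta-\theta|\le1/\eps$. \qed

\subsection{The grid and the pilot threshold}

Below, Theorem~\ref{thmest} is applied to each fold conditionally on the earlier folds. Its bounds in terms of $\Gamma_N$ also hold on $\I_3$, which has at least $N$ points. Note that $N^{-1/2}\le\delta\le\min(1,2N^{-1/2})$. Put
\[
u_l=F(t_l),\qquad u=F(q_1),\qquad \gamma=|F(q_2)-F(q_1)| .
\]

\begin{lemma}\label{grid}
The event $\mathcal E=\{\delta/4\le u_l-u_{l-1}\le8\delta/\eps\text{ for }1\le l\le L\}$ satisfies $\P(\mathcal E^c)\le c/N$.
\end{lemma}

\begin{proof}
By (C2), the observed scores are almost surely distinct and $F(S)$ is uniform. Each cell $(t_{l-1},t_l]$ contains fewer than $2N\delta$ observed scores from $\I_1$, and at least $N\delta$ of them unless $L=1$. For an interval $A\subset[0,1]$, the number of complete cases in $\I_1$ with $F(S)\in A$ is binomial with mean between $N\eps|A|$ and $N|A|$.

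Suppose a cell has mass below $\delta/4$. Then $L>1$, and $[u_{l-1},u_l]$ lies in one of at most $5/\delta$ intervals $[i\delta/4,(i+2)\delta/4]\cap[0,1]$. That interval has count at least $N\delta$. By the Chernoff bound, this has probability at most $e^{-N\delta/6}$ for each such interval.

Suppose a cell has mass above $8\delta/\eps$. Then $(u_{l-1},u_l)$ contains one of at most $1/\delta$ intervals $(4i\delta/\eps,4(i+1)\delta/\eps)\subset[0,1]$. That interval has count below $2N\delta$, which has probability at most $e^{-N\delta/2}$ for each such interval.

Altogether $\P(\mathcal E^c)\le6\sqrt N e^{-\sqrt N/6}\le c/N$.
\end{proof}

\begin{lemma}\label{pilot}
We have $\E(u-\tau)^2+\E D^2\le c\,\Delta_N^2$ and $\E\gamma^2\le c\,\Delta_N^2/\eps^2$.
\end{lemma}

\begin{proof}
Put $\lambda=44/(\eps\sqrt N)$. Integrating the tail bound in Theorem~\ref{thmest} gives, for $z\ge0$,
\begin{equation}\label{integrated}
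\E\big(|\hat\theta-\theta|-\Gamma_N-z\big)_+^2\le8\lambda^2e^{-z^2/\lambda^2}.
\end{equation}
Condition on $\I_1$ and suppose that $\mathcal E$ holds. Let
\[
T=\max_l\big(|\hat\theta_l-u_l|-\Gamma_N-|u_l-\tau|/2\big)_+ .
\]
The $u_l$ are at least $\delta/4$ apart, so \eqref{integrated} gives
\[
\E(T^2\mid\I_1)\le8\lambda^2\sum_le^{-(u_l-\tau)^2/(4\lambda^2)}\le c\lambda^2(1+\lambda/\delta)\le\frac c{\eps^3N}.
\]
Some $l^*$ has $|u_{l^*}-\tau|\le4\delta/\eps$. By the definition of $l_1$,
\begin{align*}
|u-\tau|&\le|\hat\theta_{l_1}-u|+|\hat\theta_{l^*}-u_{l^*}|+|u_{l^*}-\tau|\\
&\le2T+2\Gamma_N+|u-\tau|/2+6\delta/\eps .
\end{align*}
Off $\mathcal E$, use $|u-\tau|\le1$ and Lemma~\ref{grid}. This proves the bound for $u$.

Next, $D\le|u-\tau|+|\tilde\theta-u|$, and \eqref{integrated} with $z=0$ bounds the second moment of the last term. Finally, \eqref{step} gives $\gamma\le(64D+8\delta)/\eps$ on $\mathcal E$, and $\gamma\le1$ always.
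\end{proof}

\subsection{Proofs of Theorem~\ref{main} and Corollary~\ref{valid}}

Put $\phi=\rho\gamma-D$. Given the calibration data, the mean of $F(\hat q)$ is $u+\varsigma\rho\gamma$, and
\begin{equation}\label{decomp}
u+\varsigma\rho\gamma-\tau=(u-\tilde\theta)+\varsigma\phi .
\end{equation}
The marginal coverage is $\E F(\hat q)$. By Theorem~\ref{thmest}, $|\E(u-\tilde\theta)|\le\Gamma_N$. It remains to bound $\E(\varsigma\phi)$. If $D=0$ then $\phi=0$, and we divide $\{D>0\}$ into three events determined by the first three folds.

\paragraph{The main event.} Let $\mathcal A=\{D>0,\ \gamma\ge\max(2D,\delta/4)\}$ and $x=\hat\gamma-\gamma$. We claim that on $\mathcal A$,
\begin{equation}\label{taylor}
|\phi|\le|x|,\qquad |\phi+Dx/\gamma|\le\min(|x|,\ 2x^2/\gamma).
\end{equation}
If $\gamma+x\ge D$, then $\phi=-Dx/(\gamma+x)$, so $|\phi|\le|x|$ and
\[
0\le\phi+\frac{Dx}\gamma=\frac{Dx^2}{\gamma(\gamma+x)}\le\frac{x^2}\gamma .
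\]
If $\gamma+x<D$, then $\phi=\gamma-D$ and $-x>\gamma-D\ge\gamma/2$. Hence $0\le\phi\le|x|\le2x^2/\gamma$. In both cases $\phi$ and $Dx/\gamma$ have opposite signs and are each at most $|x|$ in absolute value. This proves \eqref{taylor}.

Write $x=M+B$ as in Theorem~\ref{thmest}, conditionally on the first three folds. Separating the cases $|M|\le|B|$ and $|M|>|B|$ gives
\[
\min(|x|,2x^2/\gamma)\le2|B|+8M^2/\gamma .
\]
On $\mathcal A$ we have $D/\gamma\le1/2$ and $N\gamma\ge1/4$. Therefore
\[
|\E(\phi\mid\I_1,\I_2,\I_3)|\le\frac{\Gamma_N}2+6\Gamma_N+\frac{8(7N\gamma+72)}{\gamma(\eps N)^2}\le7\Gamma_N+\frac c{\eps^2N}.
\]

\paragraph{Reaching the end of the grid.} Suppose $D>0$, $\mathcal E$ holds and $\mathcal A$ fails. If \eqref{step} belonged to $\{0,\ldots,L\}$, we would have
\[
\gamma\ge(\lfloor8D/\delta\rfloor+1)\,\delta/4\ge\max(2D,\delta/4),
\]
contrary to the failure of $\mathcal A$. So $l_2\in\{0,L\}$, and $\gamma\in\{u,1-u\}$. Put $\Xi=|u-\tau|+2D+\delta/4$. Since $\kappa-|u-\tau|\le\gamma<2D+\delta/4$, we have $\Xi\ge\kappa$. Thus
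\[
|\phi|\le\max(\gamma,D)\le\Xi\le\Xi^2/\kappa .
\]
By Lemma~\ref{pilot}, this event contributes at most $c\Delta_N^2/\kappa$.

\paragraph{An irregular grid.} On $\mathcal E^c\setminus\mathcal A$ we use $|\phi|\le\max(1,D)\le1/\eps$. By Lemma~\ref{grid}, the contribution is at most $c/(\eps N)$.

\medskip
Adding these bounds proves \eqref{mainineq}. Inequality \eqref{simple} follows, since $\lfloor n/4\rfloor\ge n/8$ and we may assume $\Gamma_N\le1$.

\paragraph{The non-randomized threshold.} Put $\Xi'=|u-\tau|+\gamma$. If $\Xi'<f_-r$, then $q_1$ and $q_2$ lie within $r$ of $q^*$, and $|q_2-q_1|\le\gamma/f_-$. The error of linear interpolation of $F$ between them is then at most $\Lambda\gamma^2/(8f_-^2)$. If $\Xi'\ge f_-r$, we use that $F(\bar q)$ and $u+\varsigma\rho\gamma$ both lie between $F(q_1)$ and $F(q_2)$, and that $\gamma\le\Xi'^2/(f_-r)$. In both cases
\begin{equation}\label{interp}
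|F(\bar q)-(u+\varsigma\rho\gamma)|\le c_F\,\Xi'^2 .
\end{equation}
Lemma~\ref{pilot} completes the proof of Theorem~\ref{main}.

For Corollary~\ref{valid}, a correct model gives $a_jb_k=0$ for some pair. The level $\tau+\beta_n$ is at distance at least $\kappa/2$ from $0$ and $1$. For a suitable $c_1$, the bound \eqref{simple} at that level is at most $\beta_n$. \qed

\subsection{Proof of Theorem~\ref{thmq}}

Both thresholds lie between $q_1$ and $q_2$, so $|F(q)-\tau|\le|u-\tau|+\gamma$. Part (i) follows from Lemma~\ref{pilot}.

In part (ii) we have $\Gamma_N=o(n^{-1/2})$ and $\Delta_N=O(N^{-1/2})$. By \eqref{decomp} and \eqref{interp},
\[
F(\bar q)-\tau=(u-\tilde\theta)+\varsigma\phi+O_p(1/N).
\]
The probabilities of $\mathcal E^c$ and $\{\Xi\ge\kappa\}$ tend to zero. Outside these events either $\phi=0$ or $\mathcal A$ holds, so $|\phi|\le|\hat\gamma-\gamma|$. Theorem~\ref{thmest} and $\E\gamma=O(N^{-1/2})$ give
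\[
\E|\hat\gamma-\gamma|=O(\Gamma_N+N^{-3/4})=o(n^{-1/2}).
\]

Now write $\tilde\theta-u=M+B$ on $\I_3$, whose size is $n'=n-3N\sim n$. Then $B=o_p(n^{-1/2})$. With $m_q(x)=m_0(x;(-\infty,q])$, define
\[
\psi_i^\circ(q)=m_q(X_i)+R_i\big[\1\{S_i\le q\}-m_q(X_i)\big]/\pi_0(X_i).
\]
Direct calculation gives
\[
\eps\{\psi_i-\psi_i^\circ(q_1)\}=-e_i'\xi_i-e_iR_i\{Z_i-m_{q_1}(X_i)\}.
\]
By \eqref{second}, the conditional second moment of the right side is at most $2\pi_i(e_i^2+e_i'^2)$. The difference
\[
M-\frac1{n'}\sum_{i\in\I_3}\{\psi_i^\circ(q_1)-u\}
\]
is the average of the conditionally centered variables $\psi_i-\psi_i^\circ(q_1)$. By \eqref{l2}, its second moment is $o(1/n)$.

For fixed $q$ we have $\E\{\psi_i^\circ(q)-\psi_i^\circ(q^*)\}^2\le4|F(q)-\tau|/\eps^2$. The threshold $q_1$ is independent of $\I_3$, and $\E|u-\tau|\to0$. Hence
\[
F(\bar q)-\tau=-\frac1{n'}\sum_{i\in\I_3}\{\psi_i^\circ(q^*)-\tau\}+o_p(n^{-1/2}).
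\]
The summands are i.i.d., bounded and centered, with variance $V_*$. The central limit theorem and the delta method for $F^{-1}$ at $\tau$ finish the proof. \qed

\subsection{Proofs of Theorem~\ref{cond} and Corollary~\ref{length}}

The sets $C_q$ are nested. Therefore, for every $q$,
\[
\P\{Y\in C_q(X)\,\triangle\,C^*(X)\}=\E|m_q(X)-m_{q^*}(X)|=|F(q)-\tau| .
\]
The two displayed bounds of Theorem~\ref{cond} follow from Theorem~\ref{thmq}(i) and the triangle inequality.

For the last claim, put $\eta(x)=\sup_y|\Phi(y\mid x)-\Phi_0(y\mid x)|$. We have $q^*\in[0,1/2]$, and $C^*(x)$ is an interval of probability $2q^*$ under $\Phi(\cdot\mid x)$. So $|m_{q^*}(x)-2q^*|\le2\eta(x)$. Averaging over $x$ gives $|\tau-2q^*|\le2\E\eta(X)$, and hence $\mathcal O\le4\E\eta(X)$.

Under (C3), $|q-q^*|>y$ implies $|F(q)-\tau|\ge f_-y$ for $0<y\le r$. Corollary~\ref{length} follows from Theorem~\ref{thmq}(i) and Markov's inequality. \qed

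\subsection{Proof of Theorem~\ref{lower}}

\paragraph{The laws.} In all laws below, $X$ is uniform on $[0,1]$, and densities of $Y$ are taken with respect to the uniform law on $[-1,1]$. Under $P_0$, the response is uniform and independent of $X$, and $\pi_0=2\eps$. Its oracle set is $[-\tau,\tau]$. Put $w(y)=1-2|y|$. Then $|w|\le1$ on $[-1,1]$ and
\[
\E_0w(Y)=0,\qquad \E_0w(Y)^2=\tfrac13,\qquad \E_0[w(Y)\1\{|Y|\le q\}]=q(1-q)
\]
for $q\in[0,1]$.

Let $r_1,r_2,\ldots$ be the Rademacher functions on $[0,1]$. Fix $0<\omega\le1/2$ and $0<\eta\le1/4$, and put $z=\omega\eta/(1-\omega^2)\le1/6$. Let $P_j$ be the MAR law with propensity $2\eps\{1+\omega r_j(x)\}\in[\eps,3/4]$ and conditional density
\[
1+\frac{\eta\,r_j(x)w(y)}{1+\omega r_j(x)}=1-z\,w(y)+\frac{\eta\,r_j(x)w(y)}{1-\omega^2}.
\]
Under every $P_j$ with $j\ge1$, the marginal density of $Y$ is $1-zw$. The score therefore has distribution function $F_1(q)=q-zq(1-q)$ on $[0,1]$, while $F_0(q)=q$ under $P_0$. All these laws satisfy (C1)--(C3).

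\paragraph{Comparing data and test point jointly.} Let $Q$ generate the calibration sample from $P_0$. Let it generate an independent test point with $X_{n+1}$ uniform and $Y_{n+1}$ independent of $X_{n+1}$ with density $1-zw$. The likelihood ratio of the observed sample and the test point, under $P_j$ relative to $Q$, is
\[
\mathcal L_j=\prod_{i=1}^{n+1}\{1+r_j(X_i)T_i\},
\]
where, for $i\le n$,
\[
T_i=R_i\{\omega+\eta w(Y_i)\}-(1-R_i)\frac{2\eps\omega}{1-2\eps},\qquad
T_{n+1}=\frac{\eta w(Y_{n+1})}{(1-\omega^2)\{1-zw(Y_{n+1})\}} .
\]
Under $Q$, each $T_i$ is independent of $X_i$. Also $|T_{n+1}|\le1$, and for $i\le n$,
\[
\E_QT_i^2=2\eps(\omega^2+\eta^2/3)+\frac{4\eps^2\omega^2}{1-2\eps}\le\eps(4\omega^2+\eta^2).
\]
The Rademacher functions are centered and orthonormal. Hence $\E_Q\mathcal L_j\mathcal L_{j'}=1$ for $j\ne j'$, and $\E_Q\mathcal L_j^2\le2\exp\{n\eps(4\omega^2+\eta^2)\}$. By the $\chi^2$ bound, the total variation distance between $Q$ and the uniform mixture over $P_1,\ldots,P_H$ is at most
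\[
\nu=H^{-1/2}\exp\{n\eps(4\omega^2+\eta^2)/2\}.
\]

\paragraph{Two consequences.} Let $\tilde C$ satisfy \eqref{inform}. Its coverage under $P_0$ exceeds its coverage under $Q$ by
\[
z\,\E_0\big[\1\{Y_{n+1}\in\tilde C(X_{n+1})\}\,w(Y_{n+1})\big]\ge z\{\tau(1-\tau)-\tau(1-\tau)/2\}.
\]
Therefore
\begin{equation}\label{lb1}
\max_{0\le j\le H}\big|P_j\{Y_{n+1}\in\tilde C(X_{n+1})\}-\tau\big|\ge\frac{z\tau(1-\tau)}4-\frac\nu2 .
\end{equation}

For thresholds we may assume $\tilde q\in[0,1]$. Since $q(1-q)$ is $1$-Lipschitz on $[0,1]$, we have $|F_1(q)-\tau|\ge z\tau(1-\tau)-2|q-\tau|$. Thus $|F_0(q)-\tau|+|F_1(q)-\tau|\ge z\tau(1-\tau)/2$ for every $q$. Integrating against the minimum of the two laws of the data gives
\begin{equation}\label{lb2}
\max_{0\le j\le H}\E_{P_j}|F_{P_j}(\tilde q)-\tau|\ge z\tau(1-\tau)(1-\nu)/4 .
\end{equation}

\paragraph{The logarithmic term.} Put $H=\max(J,K)-1$ and suppose first that $H\ge2$. Take $\omega=\eta$ with
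\[
\omega^2=\min\Big\{\frac1{16},\ \frac{\log H}{20\eps n}\Big\}.
\]
Let the longer list consist of the corresponding nuisance functions of $P_0,P_1,\ldots,P_H$, choosing either list if $J=K$. Fill the other list with copies of the nuisance function of $P_0$. Then $P_0,\ldots,P_H\in\mathcal P(0)$, $\nu\le H^{-3/8}\le2^{-3/8}$, and $z\ge\omega^2$. Since $\log(JK)\le4\log H$, inequality \eqref{lb2} gives the logarithmic term in (ii).

In (i) we have $H\ge n^3$, so $\nu\le n^{-9/8}$, while $z\ge1/(16n)$. For $n\ge n_\tau$ this gives $\nu\le z\tau(1-\tau)/4$, and \eqref{lb1} gives the logarithmic term in (i).

If $H<2$, fill both lists with copies of the nuisance functions of $P_0$. In that case $JK\le4$, and the logarithmic term in (ii) is dominated by the parametric term below.

\paragraph{The product term.} Keep these lists and let $\beta>0$. Consider a new family $P_j$ with $\omega=1/2$ and $\eta=\min(1/4,2\beta)$. Under each such law, the first model of each list has errors
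\[
a_1^2=\frac{\omega^2}{2\eps(1-\omega^2)}\le\frac{\omega^2}\eps,\qquad
b_1^2\le\frac{2\eps\eta^2}{16(1-\omega^2)}\le\eps\eta^2 .
\]
So $a_1b_1\le\omega\eta\le\beta$, and $P_j\in\mathcal P(\beta)$ for all $j$. Also $z\ge\min(1/8,\beta)$. Letting $H\to\infty$ in \eqref{lb1} and \eqref{lb2} gives the product term in both parts.

\paragraph{The parametric term.} Compare $P_0$ with the law that has $\pi_0=2\eps$ and $Y$ independent of $X$ with density $1-zw$, where now $z=\min\{1/6,(\eps n)^{-1/2}\}$. This law belongs to $\mathcal P(0)$ and has score distribution $F_1$. The $\chi^2$ divergence between the two samples is $(1+2\eps z^2/3)^n-1<1$, so their total variation distance is at most $1/2$. The argument for \eqref{lb2} gives the lower bound $z\tau(1-\tau)/8$.

Taking the largest of the lower bounds in each part completes the proof. \qed

\end{document}
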